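# A Sharp Threshold for Private Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The private geometric median algorithm of Haghifam, Steinke and Ullman begins by *localizing* the minimizer: from $\tilde O(\sqrt d/\varepsilon)$ samples it finds a point within $O(\Delta)$ of the optimum, where $\Delta$ is the effective radius of the data. Given $\Delta$, this step needs only convexity, bounded gradients of bounded sensitivity, and linear growth beyond radius $\Delta$. We ask what these properties guarantee with fewer samples. We construct an objective that has all of them, on which every differentially private algorithm with $c\sqrt{d/\log d}/\varepsilon$ samples has error $\Omega(d^{1/4}\Delta)$. The optimal error therefore falls by a factor of $d^{1/4}$ while the sample size grows by a polylogarithmic factor. For constant $\varepsilon$, we show that the optimal error below this threshold is $\tilde\Theta(\sqrt{d/n}\,\Delta)$. The previous lower bound was $\tilde\Omega(\sqrt d\,\Delta/n)$. Our proof uses graphs of large girth in place of fingerprinting.

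## 1 Introduction

The error of differentially private (DP) convex optimization is proportional to the radius $R$ of the feasible set [BST14]. When $R$ is a loose bound, it pays to first find a much smaller ball that contains the minimizer. Haghifam, Steinke and Ullman [HSU24] do this for the geometric median (GM), which minimizes $\sum_i\|\theta-x_i\|$, and they suggest that their warm-up procedure should be useful for other problems. Once a radius estimate is available, that procedure depends only on the following properties.

**Definition 1.1.** Let $\Theta=\mathcal B_d(R)$. An objective $F:\Theta\times\mathcal Z^n\to\mathbb R$ is *admissible* if every $F(\cdot;X)$ is convex, with a choice of subgradients satisfying
$$\|\nabla F(\theta;X)\|\le n,\qquad \|\nabla F(\theta;X)-\nabla F(\theta;X')\|\le 2$$
for all $\theta\in\Theta$ and all neighboring datasets $X,X'$. A dataset $X$ is *$(k,\Delta)$-sharp* if some minimizer $\theta^\star$ satisfies
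$$F(\theta;X)-F(\theta^\star;X)\ge k\,(\|\theta-\theta^\star\|-\Delta)\qquad\text{for all }\theta\in\Theta .$$

The GM objective is admissible. Every dataset is $(n/2,3\Delta_{3n/4})$-sharp for it, where $\Delta_{3n/4}$ is the radius of the smallest ball around $\theta^\star$ holding three quarters of the points [HSU24, Lemma 2.6].

**Baseline for Localization.** Suppose $k=\Omega(n)$. Each round of the warm-up runs DP gradient descent and multiplies the current radius by roughly $\sqrt d/(n\varepsilon)$. With $\tilde O(\sqrt d/\varepsilon)$ samples the radius shrinks to $O(\Delta)$. With fewer than $\sqrt d/\varepsilon$ samples the rounds guarantee no progress.

This abrupt failure looks like a defect of the algorithm. For points in an unknown ball of radius $\Delta$ and constant $\varepsilon$, private averaging has error $\tilde O(\sqrt d/n)\,\Delta$ [TCKMS22], which is optimal [PTU24]. There, halving the sample only doubles the error. So we ask: *do the properties behind the warm-up allow any algorithm to trade accuracy for samples in this way?* We prove that they do not.

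| Objective | Error$/\Delta$ for $n\ll\sqrt d$ | Error$/\Delta$ for $n\gg\sqrt d$ |
|---|---|---|
| Sums of convex Lipschitz losses, including GM | $\tilde\Theta(\sqrt d/n)$ (Proposition 3.2, [PTU24]) | $O(1)$ [HSU24] |
| Admissible, earlier bounds | $\tilde\Omega(\sqrt d/n)$ [PTU24] | $O(1)$ [HSU24] |
| Admissible, this paper | $\tilde\Theta(\sqrt{d/n})$ (Theorems 2.1, 3.1) | $O(1)$ (Theorem 3.1) |

*Table 1: Distance to the minimizer for $\varepsilon=1$ and $k=\Theta(n)$, with $n$ at least polylogarithmic. Logarithmic factors are suppressed.*

### 1.1 Contributions

**A Lower Bound with a Jump.** Our main result, Theorem 2.1, is a lower bound of $\tilde\Omega(\sqrt{d/(n\varepsilon)})\,\Delta$ for sample sizes up to $c\sqrt{d/\log d}/\varepsilon$. At the end of this range the bound is $\Omega(d^{1/4}\Delta)$. Thus the sample requirement of the warm-up cannot be reduced by more than logarithmic factors, even if we accept a radius $d^{1/4}$ times larger. The bound applies to all DP algorithms, including those that know $\Delta$ and have unlimited running time.

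**A Matching Algorithm.** Theorem 3.1 attains this bound for constant $\varepsilon$, without knowing $\Delta$. Hence the number of samples beyond which error $A\Delta$ is achievable, for $A$ at least a large constant, is
$$\tilde\Theta\big(\min\{\sqrt d,\ 1+d/A^2\}\big).$$

**Sums versus Bounded Sensitivity.** Analyses of DP gradient descent do not distinguish a sum of Lipschitz losses from a general admissible objective. For localization the two classes differ polynomially, because sums with $k=\Omega(n)$ have a smooth tradeoff (Proposition 3.2). The jump returns for sums if $n$ may be much larger than $k$ and only the total loss must be convex (Theorem 2.7).

### 1.2 Related Work

The lower bound of [HSU24] concerns approximation ratios close to one. The closest results to ours are the low-accuracy lower bounds for averaging of [NME22, PTU24], which build on fingerprinting [BUV14]. They show that error $A\Delta$ requires $\tilde\Omega(\sqrt d/A)$ samples. Kumar et al. [KLTY25] speed up the GM algorithm and replace its localization step by private averaging. Private optimization under growth conditions is studied in [ALD21, MUABG24]. In one dimension, Cohen et al. [CLNSS23] separate the interior point problem from the optimization of a general low-sensitivity quasi-concave score. Their gap is in the dependence on the domain size, whereas ours is polynomial in the dimension.

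Several ingredients come from other areas. Our counting argument is a privacy version of Willett's theorem that graphs of large girth fail property A [Wil11]. Our datasets come from the $\mathbb Z/2$-homology cover, which was used for coarse embeddings in [AGS12]. We also use restricted isometry on tree-structured supports [BCDH10] and Lipschitz extension from trees [Mat90]. The main new ingredient is the family of convex functions in Section 2.2.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d(z,s)$ for the closed ball of radius $s$ around $z$, and $\mathcal B_d(s)=\mathcal B_d(0,s)$. Hamming distance is $\mathrm d_{\mathrm H}$, and graph distance is $\operatorname{dist}$. Neighboring datasets differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in U]\le \mathrm e^\varepsilon\Pr[\mathcal A(X')\in U]+\delta$ for all neighbors and all events $U$. Throughout, $0<\varepsilon\le1$.

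## 2 Lower Bound for Localization

**Theorem 2.1.** There are universal constants $c,C>0$ with the following property. Let $d\ge C$, $\delta\le\varepsilon/25$, and
$$\frac C\varepsilon\le n\le\frac c\varepsilon\sqrt{\frac d{\log d}}.$$
There are an admissible objective on $\mathcal B_d(2d)$ and a radius $\Delta>0$ such that, for every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, some $(cn,\Delta)$-sharp dataset $X$ with a unique minimizer $\theta^\star$ satisfies
$$\Pr\left[\|\mathcal A(X)-\theta^\star\|\ge c\,\Delta\sqrt{\frac{d}{n\varepsilon\sqrt{\log d}}}\right]\ge\frac12 .$$

At the largest allowed $n$, sharpness turns this into excess error $\tilde\Omega(d^{3/4}\Delta/\varepsilon)$. If a ball of radius $O(\Delta)$ containing $\theta^\star$ were known, DP gradient descent would have excess error $\tilde O(d^{1/2}\Delta/\varepsilon)$.

The construction has three steps. All proofs are in Appendix A.

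### 2.1 Step 1: Placing the Minimizers

Let $H=(V,E)$ be a graph with arbitrarily oriented edges. When the shortest path from $b$ to $v$ is unique, let $\pi(b,v)\in\{0,\pm1\}^E$ be its signed indicator vector.

**Lemma 2.2.** There is a constant $c_0\in(0,1)$ such that the following holds for all large $d$, with $h=\lfloor c_0d\rfloor$. There are a finite $32$-regular graph $H$ of girth greater than $4h$ and a matrix $G\in\{\pm1/\sqrt d\}^{d\times E}$ such that
$$\tfrac12\|a\|\le\|Ga\|\le2\|a\| \tag{1}$$
whenever $a$ is supported on a connected subgraph with at most $2h$ edges.

We regard the columns of $G$ as unit steps in $\mathbb R^d$. A path of length $t\le h$ then has displacement about $\sqrt t$. The next graph records both a vertex of $H$ and a position. Its coloring is used in Step 3. Let $C_0=1280^2$.

**Lemma 2.3.** For each integer $1\le q\le h$ there is a finite connected graph $\Gamma$, whose vertices are pairs $x=(b,z)\in V\times\mathcal B_d(2d)$, such that:

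1. adjacent vertices $(b,z),(b',z')$ satisfy $bb'\in E$ and $z'=z+G\pi(b,b')$;
2. $\Gamma$ has girth greater than $4h$ and average degree at least $12$;
3. its edges are colored with $C_0q$ colors, and every path with $t\le q$ edges has at least $t/2$ colors.

A private algorithm cannot follow the position. An accurate output determines a vertex of $H$, and the two ends of an edge agree on which vertex this is. Every edge then points toward that vertex. On average half of the edges at a vertex point outward, but in a tree at most one can.

**Lemma 2.4.** Let $\rho=\sqrt h/10$. Suppose distributions $(P_x)_{x\in\Gamma}$ on $\mathbb R^d$ satisfy $P_x(U)\le \mathrm e\,P_{x'}(U)+1/8$ for all adjacent $x,x'$ and all events $U$. Then $P_x(\mathcal B_d(z,\rho))<1/2$ for some $x=(b,z)$.

### 2.2 Step 2: Sharp Functions with Stable Gradients

Fix an integer $\kappa\ge1$ with $40\kappa^2\le h$. At each vertex we want a convex function that reaches slope about $\kappa$ at distance about $\sqrt\kappa$, and whose gradient barely changes along an edge. The cone $\kappa\|\theta-z\|$ has unstable gradients, and the quadratic $\|\theta-z\|^2/2$ grows too slowly. We flatten a cone along the branches of the tree, since those are the directions in which the minimizer can move.

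For an edge $e$, let $\operatorname{depth}_b(e)$ be one plus the distance from $b$ to its nearer endpoint. Set $p=1/\ln(5d)$ and define
$$K_b=\operatorname{conv}\{\pi(b,v):\operatorname{dist}(b,v)\le h\},\qquad \omega_b(e)=\frac{\min\{\operatorname{depth}_b(e),\kappa\}}{\sqrt\kappa},$$
$$\Phi_b(a)=\|a\|_1+\frac12\sum_{e}\omega_b(e)\,a_e^2,\qquad \Psi(u)=\frac{\kappa\|u\|^{1+p}}{1+p}.$$
For $x=(b,z)$, let
$$F_x(\theta)=\min_{a\in K_b}\big\{\Phi_b(a)+\Psi(\theta-z-Ga)\big\}. \tag{2}$$

The $\ell_1$ term makes the optimal $a$ sparse enough for (1) to apply. The quadratic term supplies growth along the branches. The exponent $1+p$ gives the cone enough radial curvature to stabilize its gradient.

**Lemma 2.5.** Let $\Lambda=\lceil8\sqrt{\ln(5d)}\rceil$. Each $F_x$ is convex and differentiable, with unique minimizer $z$ and $F_x(z)=0$. For all $\theta\in\mathcal B_d(2d)$:

1. $\|\nabla F_x(\theta)\|\le3\kappa$;
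2. $F_x(\theta)\ge\frac\kappa2(\|\theta-z\|-4\sqrt\kappa)$;
3. $\|\nabla F_x(\theta)-\nabla F_{x'}(\theta)\|\le\Lambda$ whenever $x,x'$ are adjacent.

### 2.3 Step 3: Encoding Vertices as Datasets

It remains to turn adjacency in $\Gamma$ into adjacency of datasets. The objective must be admissible on *every* dataset, including those that encode no vertex.

**Lemma 2.6.** Let $\lambda\ge1$ and $q\ge10$ be integers, and let $\kappa=\Lambda q$. Suppose $40\kappa^2\le h$ and $n\ge C_0q\lambda$. There are an admissible objective $F$ and random datasets $(X_x)_{x\in\Gamma}$ of size $n$ such that:

1. $F(\cdot;X_x)=\frac{\lambda}{32\Lambda}F_x$ always;
2. for adjacent $x,x'$, the datasets $X_x,X_{x'}$ can be coupled to differ in $\lambda$ records.

Theorem 2.1 follows by taking $\lambda\approx1/\varepsilon$ and comparing $\rho$ with $\Delta=4\sqrt\kappa$. A different encoding produces a sum of losses.

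**Theorem 2.7.** Let $d,\varepsilon,\delta$ be as in Theorem 2.1, and let $C/\varepsilon\le k\le c\sqrt{d/\log d}/\varepsilon$. There are $n$, $\Delta$, and a differentiable $1$-Lipschitz loss $\ell$ on $\mathcal B_d(2d)$ with the following property. For every $(\varepsilon,\delta)$-DP algorithm, there is a $(k,\Delta)$-sharp dataset, with $\sum_i\ell(\cdot;x_i)$ convex, on which the distance to the minimizer is at least $c\Delta\sqrt{d/(k\varepsilon\sqrt{\log d})}$ with probability at least $1/2$.

## 3 Matching Upper Bounds

In this section $0<\delta\le1/2$. Proofs are in Appendix B.

### 3.1 Localization for Admissible Objectives

For $t\ge0$, define the set of approximate minimizers
$$S_t(X)=\{\theta\in\Theta:\ F(\theta;X)\le F(\theta';X)+t\|\theta-\theta'\|\ \text{ for all }\theta'\in\Theta\}.$$
These sets interleave on neighboring datasets, as the level sets of inverse sensitivity do [AD20]. With $M=\lfloor k/32\rfloor$, let
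$$u_X(s)=\big|\{1\le j\le 8M:\operatorname{diam}S_{2j}(X)\le s\}\big|,\qquad
\operatorname{ctr}(X)=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\ \frac1M\sum_{j=1}^M\max_{v\in S_{2j}(X)}\|\theta-v\|^2 .$$
The averaging makes the center move by only a $1/\sqrt M$ fraction of the diameter when one record changes. We release it by propose-test-release [DL09], and then halve the radius repeatedly as in [HSU24]. Below, $C_1$ is a large universal constant.

> **Algorithm 1: $\mathtt{StableCenter}$**
>
> Inputs: dataset $X$, slope $k$, resolution $0<r<R$, privacy parameters $\varepsilon,\delta$.
>
> 1. Select $i\in\{0,\dots,\lceil\log_2(2R/r)\rceil\}$ by the $(\varepsilon/4)$-DP exponential mechanism [MT07] with score $\min\{u_X(2^ir),\,8M-u_X(2^{i-1}r)\}$. For $i=0$ use the score $u_X(r)$. Set $\hat\Delta=2^ir$.
> 2. If $u_X(\hat\Delta)+\mathrm{Lap}(4/\varepsilon)<2M$, output $\mathtt{Fail}$ and stop.
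> 3. Set $\theta_0=\operatorname{ctr}(X)+\mathcal N(0,\sigma^2I)$, where $\sigma=C_1\hat\Delta\sqrt{\log(1/\delta)}/(\varepsilon\sqrt M)$.
> 4. Let $J=\lceil\log_2(2d/\varepsilon)\rceil$. For $j=0,\dots,J-1$, set $s_j=2^{J+2-j}\hat\Delta$, $\sigma_j=C_1s_j\sqrt{J\log(1/\delta)}/(\varepsilon M)$, and
> $$\theta_{j+1}=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{F(\theta;X)+\frac M{s_j}\|\theta-\theta_j\|^2\Big\}+\mathcal N(0,\sigma_j^2I).$$
> 5. Output $\theta_0$ and $\theta_J$.

**Theorem 3.1.** Let $F$ be admissible and let $k\ge\frac C\varepsilon\log\frac{\log(4R/r)}\delta$ for a large universal $C$. Algorithm 1 is $(\varepsilon,\delta)$-DP. If $X$ is $(k,\Delta)$-sharp, then with probability at least $0.9$:

1. $\|\theta_0-\theta^\star\|=O\Big(1+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon\sqrt k}\Big)(\Delta+r)$;
2. if also $k\ge\frac C\varepsilon\log(2d/\varepsilon)\sqrt{d\log(1/\delta)}$, then $\|\theta_J-\theta^\star\|\le32(\Delta+r)$.

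### 3.2 Localization for Sums

A sum of losses can be subsampled. Combining sample-and-aggregate [NRS07] with the weighting idea of FriendlyCore [TCKMS22] gives the first row of Table 1.

**Proposition 3.2.** Let $F(\theta;X)=\sum_i\ell(\theta;x_i)$ with convex $1$-Lipschitz losses, and let $k\le n$ and $0<\Delta\le R$ be given. Put $L=\lceil\log_2(2R/\Delta)\rceil$. There is $m=O((n/k)^2L\log(2L))$ such that, if $n\ge Cm\log(1/\delta)/\varepsilon$, some $(\varepsilon,\delta)$-DP algorithm has error
$$O\Big(1+\frac{m\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)\Delta$$
with probability at least $0.9$ on every $(k,\Delta)$-sharp dataset.

## 4 Conclusion and Limitations

Under the hypotheses used by the localization step of [HSU24], its failure near $\sqrt d/\varepsilon$ samples reflects a real threshold. Just below that threshold, every private algorithm loses a factor of $d^{1/4}$.

Our hard objectives are not sums of individually convex losses, and the lower bound does not apply to GM itself. Proposition 3.2 shows that this is unavoidable when $k=\Omega(n)$. We leave open whether such sums can exhibit the jump when $k\ll n$. Our bounds also differ by a factor of $1/\sqrt\varepsilon$ for small $\varepsilon$, and we do not give an efficient implementation of Algorithm 1.

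## A Proofs for Section 2

**Proof of Lemma 2.2.** For every $g\ge3$ there is a $32$-regular graph with girth at least $g$ and at most $32^g$ vertices [ES63]. Take $g=4h+1$. A connected subgraph with $j$ edges is traced by a walk of length $2j$. So there are $\mathrm e^{O(h)}$ connected subgraphs with at most $2h$ edges.

Choose the signs of $G$ independently and uniformly. On a fixed coordinate subspace of dimension at most $2h$, inequality (1) fails with probability at most $2\cdot24^{2h}\mathrm e^{-\Omega(d)}$ [BDDW08, Lemma 5.1]. A union bound finishes the proof when $c_0$ is small. ∎

**Proof of Lemma 2.3.** Color the edges of $H$ independently and uniformly. Call a vertex *good* if every path starting there with $t\le q$ edges has at least $t/2$ colors. A path violates this only if more than $t/2$ of its edges repeat an earlier color, which has probability at most $2^tC_0^{-t/2}$. Hence a vertex is bad with probability at most $\sum_{t\ge1}(64/1280)^t<1/8$.

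Fix a coloring with at most $|V|/8$ bad vertices. At least $16|V|-4|V|=12|V|$ edges have two good endpoints.

Let $Z=\{0,\dots,2d-1\}^d/\sqrt d\subseteq\mathcal B_d(2d)$. Take all pairs $(b,z)$ with $b$ good and $z\in Z$, and join all pairs satisfying item 1. Each edge between good vertices gives $(1-\frac1{2d})^d|Z|\ge|Z|/2$ edges. The average degree is therefore at least $12$. Let $\Gamma$ be a component with average degree at least $12$, with colors inherited from $H$.

Distinct neighbors of a vertex have distinct first coordinates. So paths and cycles in $\Gamma$ project to non-backtracking walks in $H$. This gives the girth bound and item 3. ∎

**Proof of Lemma 2.4.** For $x=(b,z)$ and $\theta\in\mathcal B_d(z,2\rho)$, let $v_x(\theta)$ minimize
$$\|\theta-z-G\pi(b,v)\|\qquad\text{over }v\text{ with }\operatorname{dist}(b,v)\le h,$$
breaking ties by a fixed order on $V$. Comparing with $v=b$ shows that every minimizer has $\|G\pi(b,v)\|\le4\rho$. By (1), it has $\operatorname{dist}(b,v)\le64\rho^2\le h-1$.

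Let $x'=(b',z')$ be adjacent to $x$, and let $\theta$ be within $2\rho$ of both $z$ and $z'$. Every minimizer for either problem is a candidate in the other. On common candidates, the girth bound gives $z+G\pi(b,v)=z'+G\pi(b',v)$. Hence $v_x(\theta)=v_{x'}(\theta)$.

Define
$$U_{x,x'}=\{\theta\in\mathcal B_d(z,2\rho):\ v_x(\theta)\text{ is closer to }b'\text{ than to }b\text{ in }H\}.$$
For fixed $x$ these sets are disjoint, since shortest paths of length at most $h$ are unique.

Since $\|z-z'\|=1\le\rho$, every $\theta\in\mathcal B_d(z,\rho)$ is within $2\rho$ of both positions. By the girth bound, the vertex $v_x(\theta)=v_{x'}(\theta)$ is strictly closer to one of $b,b'$. So $\mathcal B_d(z,\rho)\subseteq U_{x,x'}\cup U_{x',x}$. If the conclusion failed, every ordered adjacent pair would satisfy
$$\tfrac12\le P_x(U_{x,x'})+P_x(U_{x',x})\le P_x(U_{x,x'})+\mathrm e\,P_{x'}(U_{x',x})+\tfrac18 .$$
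There are at least $12|\Gamma|$ such pairs, where $|\Gamma|$ is the number of vertices. Summing and using disjointness gives $\frac38\cdot12|\Gamma|\le(1+\mathrm e)|\Gamma|$, which is false. ∎

**Proof of Lemma 2.5.** The function $F_x$ is a partial minimum of a jointly convex function, so it is convex. It is nonnegative and vanishes exactly at $z$.

Fix $\theta$. Let $a$ attain the minimum in (2), and put $u=\theta-z-Ga$ and $y=\nabla\Psi(u)$. Holding $a$ fixed gives a differentiable upper bound on $F_x$ that is tight at $\theta$. Hence $F_x$ is differentiable there, with $\nabla F_x(\theta)=y$. Optimality of $a$ gives
$$\Phi_b(\alpha)-\Phi_b(a)\ge\langle y,G(\alpha-a)\rangle\qquad\text{for all }\alpha\in K_b. \tag{3}$$
A shortest path from $b$ contains at most one edge of each depth. Therefore
$$\sum_{\operatorname{depth}_b(e)\le\kappa}\alpha_e^2\le\kappa\qquad\text{for all }\alpha\in K_b. \tag{4}$$

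*Part 1: Gradient bound.* By (1) and convexity of the norm, $\|Ga\|\le2\sqrt h\le d$. For $\theta\in\mathcal B_d(2d)$ we thus have $\|u\|\le5d$, and $\|y\|=\kappa\|u\|^p\le\mathrm e\kappa\le3\kappa$.

*Part 2: Sparsity.* Write $a=\sum_v\mu_v\pi(b,v)$ as a convex combination. The support $S$ of $a$ is a tree rooted at $b$, and every leaf $v\ne b$ has $\mu_v>0$. We claim that
$$|S|\le36\kappa^2\le h-4. \tag{5}$$

Let $v$ be such a leaf and $w$ an ancestor of $v$. Moving mass $\eta\in(0,\mu_v]$ from $v$ to $w$ produces $a-\eta\pi(w,v)\in K_b$ and lowers $\Phi_b$ by at least $\eta\operatorname{dist}(w,v)$. By (3),
$$\langle y,G\pi(w,v)\rangle\ge\operatorname{dist}(w,v).$$
Any union $S'$ of root-to-leaf paths of $S$ splits into edge-disjoint segments of this form. Let $\chi$ be the signed indicator of $S'$, directed away from $b$. Summing over the segments gives $|S'|\le\langle y,G\chi\rangle$.

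If $|S'|\le2h$, then (1) and Part 1 give $|S'|\le6\kappa\sqrt{|S'|}$, so $|S'|\le36\kappa^2$. Now add the root-to-leaf paths one at a time. Each adds at most $h$ edges. By induction, each successive union has at most $2h$ edges, and therefore at most $36\kappa^2$. This proves (5).

*Part 3: Growth.* By (4),
$$\Phi_b(a)\ge\tfrac{\sqrt\kappa}2(\|a\|^2-\kappa)\ge\kappa\|a\|-\kappa^{3/2}.$$
By (5) and (1), $\|a\|\ge\|Ga\|/2$. Young's inequality gives $\Psi(u)\ge\kappa(\|u\|-1)$. Hence
$$F_x(\theta)\ge\tfrac\kappa2(\|Ga\|+\|u\|)-2\kappa^{3/2}\ge\tfrac\kappa2(\|\theta-z\|-4\sqrt\kappa).$$

*Part 4: Stability.* Let $x'=(b',z')$ be adjacent to $x$. Put $e_0=bb'$ and $\pi_0=\pi(b,b')$. Let $\tilde a,u',y'$ be the optimizer, residual and gradient for $F_{x'}(\theta)$, and set $a'=\tilde a+\pi_0$. Then $u-u'=G(a'-a)$.

By (5), $a$ and $\tilde a$ are mixtures of paths of length less than $h$. So $a'\in K_b$ and $a-\pi_0\in K_{b'}$. Define $D(\alpha)=\Phi_{b'}(\alpha-\pi_0)-\Phi_b(\alpha)$. Apply (3) for $x$ at $a'$ and for $x'$ at $a-\pi_0$. Adding the two inequalities gives
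$$\langle y-y',u-u'\rangle\le D(a)-D(a'). \tag{6}$$

For $\alpha\in K_b$, let $\alpha_0=\langle\alpha,\pi_0\rangle\in[0,1]$. The edge $e_0$ has depth one from both endpoints, so
$$D(\alpha)=(1-2\alpha_0)\Big(1+\frac1{2\sqrt\kappa}\Big)+\frac12\sum_{e\ne e_0}\big(\omega_{b'}(e)-\omega_b(e)\big)\alpha_e^2 .$$
The weights differ by at most $1/\sqrt\kappa$, and they agree when $\operatorname{depth}_b(e)>\kappa$. By (4), the gradient of this expression has squared norm at most $9+1$ on $K_b$. So $D$ is $4$-Lipschitz on $K_b$.

The vector $a-a'$ is supported on the two optimal trees together with $e_0$. By (5), this is a connected subgraph with at most $2h$ edges, so $\|a-a'\|\le2\|u-u'\|$. Now (6) yields
$$\langle y-y',u-u'\rangle\le8\|u-u'\|. \tag{7}$$

If $u=u'$, then $y=y'$ and we are done. At $w\neq0$, the Hessian of $\Psi$ has eigenvalues between $p\kappa\|w\|^{p-1}$ and $\kappa\|w\|^{p-1}$. Since $p>0$, it is integrable along the segment from $u'$ to $u$, even if that segment contains $0$. Therefore $y-y'=Q(u-u')$ for a symmetric matrix $Q$ with $p\beta I\preceq Q\preceq\beta I$, for some $\beta>0$. It follows that
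$$\|y-y'\|^2\le\beta\langle y-y',u-u'\rangle,\qquad p\beta\|u-u'\|^2\le\langle y-y',u-u'\rangle .$$
Multiplying these gives $\sqrt p\,\|y-y'\|\|u-u'\|\le\langle y-y',u-u'\rangle$. With (7), we obtain $\|y-y'\|\le8/\sqrt p\le\Lambda$. ∎

**Proof of Lemma 2.6.**

*Part 1: The datasets.* Fix a vertex $o$ of $\Gamma$. Let $\Sigma_x$ consist of the edge sets $\sigma\subseteq E(\Gamma)$ whose odd-degree vertices form the set $\{o\}\triangle\{x\}$. It is nonempty because $\Gamma$ is connected.

Records are subsets of $E(\Gamma)$. For each color, the dataset $X(\sigma)$ has $\lambda$ fixed positions, each holding the edges of $\sigma$ with that color. All other positions hold $\emptyset$. Let $X_x=X(\sigma)$ for a uniform $\sigma\in\Sigma_x$. For an edge $xx'$, toggling that edge is a bijection from $\Sigma_x$ to $\Sigma_{x'}$ that changes $\lambda$ records. This proves item 2.

For an arbitrary dataset $X$, define
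$$\operatorname{len}_X(x)=\frac1\lambda\min_{\sigma\in\Sigma_x}\mathrm d_{\mathrm H}(X,X(\sigma)),\qquad l_X=\min_x\operatorname{len}_X(x).$$
Both quantities have sensitivity at most $1/\lambda$. If $\sigma\in\Sigma_x$ and $\sigma'\in\Sigma_{x'}$, then $\sigma\triangle\sigma'$ contains a path from $x$ to $x'$. Each color on that path contributes $\lambda$ differing records. So Lemma 2.3 gives
$$\operatorname{len}_X(x)+\operatorname{len}_X(x')\ge\tfrac12\min\{\operatorname{dist}(x,x'),q\}. \tag{8}$$

*Part 2: Decoding.* Regard each edge of $\Gamma$ as a unit segment. When $l_X<q/20$, define
$$N_X=\{x:\operatorname{len}_X(x)<q/4\},\qquad \psi_X(w)=\max_{x\in N_X}\{\operatorname{dist}(w,x)-4\operatorname{len}_X(x)\}.$$
By (8), any $x,x'\in N_X$ satisfy
$$\operatorname{dist}(x,x')\le2\operatorname{len}_X(x)+2\operatorname{len}_X(x')<q. \tag{9}$$

Let $T$ be the ball of radius $2q$ around any $x_0\in N_X$. The girth exceeds $8q$, so $T$ is an isometrically embedded tree. We have $\psi_X(x_0)<q$, while $\psi_X>q$ outside $T$. Thus every minimizer $w_X$ of $\psi_X$ lies in $T$.

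Take $w\in T\setminus\{w_X\}$. Some $x$ attaining the maximum at $w_X$ lies outside the component of $T\setminus\{w_X\}$ containing $w$. Otherwise a small step toward $w$ would decrease $\psi_X$. The path from $w$ to this $x$ passes through $w_X$, so
$$\psi_X(w)\ge\psi_X(w_X)+\operatorname{dist}(w,w_X). \tag{10}$$
In particular, $w_X$ is unique.

Now choose $x_0$ attaining $l_X$. By (9), the term of $x_0$ in $\psi_X$ dominates the term of every $x\in N_X$ with $\operatorname{len}_X(x)\ge3l_X$. If $X=X(\sigma)$ with $\sigma\in\Sigma_x$, this shows that $\psi_X=\operatorname{dist}(\cdot,x)$, and hence $w_X=x$.

Next let $X,X'$ be neighbors with $l_X,l_{X'}<q/20$. In each maximum, only vertices with $\operatorname{len}<3q/20$ matter. Since $3q/20+1\le q/4$, both maxima can be taken over $N_X\cap N_{X'}$, which contains $x_0$. Hence $|\psi_X-\psi_{X'}|\le4/\lambda$ everywhere. Applying (10) to both functions on the same tree $T$ and adding gives
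$$\operatorname{dist}(w_X,w_{X'})\le4/\lambda .$$

*Part 3: The objective.* For a point $w$ inside an edge, define $F_w$ by linear interpolation between the endpoint functions. By Lemma 2.5, $F_w$ is convex, $\|\nabla F_w\|\le3\kappa$, and $\|\nabla F_w-\nabla F_{w'}\|\le\Lambda\operatorname{dist}(w,w')$. Set
$$F(\theta;X)=\frac\lambda{32\Lambda}\Big(1-\frac{20\,l_X}q\Big)F_{w_X}(\theta)\quad\text{if }l_X<q/20,\qquad F(\theta;X)=0\quad\text{otherwise}.$$
This function is convex, and its gradient has norm at most $3\lambda q/32\le n$. On neighboring datasets the gradients differ by at most
$$\frac\lambda{32\Lambda}\Big(\frac{4\Lambda}\lambda+3\kappa\cdot\frac{20}{q\lambda}\Big)=2.$$
When exactly one of the two datasets falls in the second case, only the second summand is needed. So $F$ is admissible, and item 1 follows from $l_{X_x}=0$ and $w_{X_x}=x$. ∎

**Proof of Theorem 2.1.** Put $\lambda=\lfloor1/\varepsilon\rfloor$, $q=\lfloor n/(C_0\lambda)\rfloor$, and $\kappa=\Lambda q$. For large $C$ we have $q\ge10$. Also $\kappa=\Theta(n\varepsilon\sqrt{\log d})$, so $40\kappa^2\le h$ for small $c$.

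Take the objective from Lemma 2.6, and set $\Delta=4\sqrt\kappa$. By Lemma 2.5, every realization of $X_x$, for $x=(b,z)$, is $(\lambda q/64,\Delta)$-sharp with unique minimizer $z$. Here $\lambda q/64=\Omega(n)$.

Let $P_x$ be the law of $\mathcal A(X_x)$. For adjacent vertices, the coupling and group privacy give
$$P_x(U)\le \mathrm e^{\lambda\varepsilon}P_{x'}(U)+\lambda \mathrm e^{\lambda\varepsilon}\delta\le\mathrm e\,P_{x'}(U)+\mathrm e/25 .$$
Since $\mathrm e/25<1/8$, Lemma 2.4 applies. So on some realization of some $X_x$, the error exceeds $\rho$ with probability more than $1/2$. Finally,
$$\frac\rho\Delta=\frac1{40}\sqrt{\frac h\kappa}=\Omega\left(\sqrt{\frac d{n\varepsilon\sqrt{\log d}}}\right).\qquad∎$$

**Proof of Theorem 2.7.** Put $\lambda=\lfloor1/\varepsilon\rfloor$, $\kappa=\lceil2k\Lambda/\lambda\rceil$, and $\Delta=4\sqrt\kappa$. Again $40\kappa^2\le h$ for small $c$. Take $\Gamma$ with $q=1$ and fix a vertex $o$. The possible losses are $0$, the function $F_o/(3\kappa\Lambda)$, and $(F_{x'}-F_x)/\Lambda$ for each directed edge $(x,x')$. All are differentiable and $1$-Lipschitz by Lemma 2.5.

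An integer flow of value $\lambda$ from $o$ to $x$ (a circulation if $x=o$) defines a dataset. Take $3\kappa\lambda$ copies of $F_o/(3\kappa\Lambda)$, and one copy of the appropriate edge loss for each unit of flow on each edge. By flow conservation the total loss is $(\lambda/\Lambda)F_x$. This is convex, and the dataset is $(k,\Delta)$-sharp.

Fix a spanning tree of $\Gamma$. Choose the flow on each non-tree edge independently and uniformly from $\{-100\lambda,\dots,100\lambda\}$. These values determine the flow on the tree. Only finitely many flows occur, so each directed edge can be given a fixed block of positions, padded with zero losses. This fixes $n$.

Adding $\lambda$ units of flow along $(x,x')$ changes at most $\lambda$ records and shifts at most one non-tree value, by $\lambda$. The resulting distribution is within total variation distance $1/200$ of the distribution for $x'$. The output laws therefore satisfy $P_{x'}(U)\le\mathrm e\,P_x(U)+\mathrm e/25+1/200$. The additive term is less than $1/8$, and we conclude as in Theorem 2.1. ∎

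## B Proofs for Section 3

**Proof of Theorem 3.1.** The sets $S_t(X)$ are compact, increase with $t$, and contain every minimizer. For neighbors $X,X'$, integrating subgradients along segments shows that $F(\cdot;X)-F(\cdot;X')$ is $2$-Lipschitz. Hence $S_t(X')\subseteq S_{t+2}(X)$, and $u_X(s)$ has sensitivity at most one.

*Part 1: Sensitivity of the center.* Suppose $u_X(\hat\Delta)\ge M+1$. Write
$$\phi_j^X(\theta)=\max_{v\in S_{2j}(X)}\|\theta-v\|^2,\qquad g_X=\frac1M\sum_{j=1}^M\phi_j^X.$$
The inequalities $\phi_{j-1}^X\le\phi_j^{X'}\le\phi_{j+1}^X$ telescope to $|g_X-g_{X'}|\le\phi_{M+1}^X/M$.

Both centers lie in $\operatorname{conv}S_{2M+2}(X)$, because projection onto this set increases neither $g_X$ nor $g_{X'}$. On this set, $\phi_{M+1}^X\le\hat\Delta^2$. Since $g_X$ and $g_{X'}$ are $2$-strongly convex,
$$2\|\operatorname{ctr}(X)-\operatorname{ctr}(X')\|^2\le2\hat\Delta^2/M .$$
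The same convex hull contains $\theta^\star$, so $\|\operatorname{ctr}(X)-\theta^\star\|\le\hat\Delta$.

*Part 2: Privacy.* For large $C_1$, any $J\ge1$ adaptive Gaussian mechanisms with noise-to-sensitivity ratio $C_1\sqrt{J\log(1/\delta)}/\varepsilon$ are jointly $(\varepsilon/4,\delta/4)$-DP [BS16].

Line 1 is $(\varepsilon/4)$-DP. Fix its output and a pair of neighbors. If both have $u(\hat\Delta)\ge M+1$, Part 1 shows that lines 2–3 cost $(\varepsilon/2,\delta/4)$. Otherwise both have $u(\hat\Delta)\le M+1$, and both executions fail except with probability at most $\delta/4$.

Each objective in line 4 is $(2M/s_j)$-strongly convex and changes by a $2$-Lipschitz function. Its minimizer thus has sensitivity at most $s_j/M$, and line 4 costs $(\varepsilon/4,\delta/4)$. Composition gives $(\varepsilon,\delta)$-DP.

*Part 3: Utility.* If $\theta\in S_{k/2}(X)$, sharpness gives $\|\theta-\theta^\star\|\le2\Delta$. So $u_X(s)=8M$ whenever $s\ge\min\{4\Delta,2R\}$.

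The least $i$ with $u_X(2^ir)\ge4M$ has score at least $4M$. By the assumption on $k$, the selected score is at least $3M$ with probability at least $0.99$. In that case $u_X(\hat\Delta)\ge3M$ and $\hat\Delta\le\max\{r,8\Delta\}$. The test then passes with probability at least $0.99$. With probability at least $0.99$, the noise in line 3 has norm at most $10\sigma\sqrt d$. This proves item 1.

For large $C$, these bounds also give $\|\theta_0-\theta^\star\|\le2\hat\Delta\sqrt{d/\varepsilon}\le s_0$. By Markov's inequality and a union bound, with probability at least $0.99$ every noise vector in line 4 has norm at most $10\sigma_j\sqrt{dJ}$. Under the hypothesis of item 2, this is at most $s_j/4$.

Suppose $\|\theta_j-\theta^\star\|\le s_j$, and let $v$ be the minimizer in line 4. Comparing $v$ with $\theta^\star$ gives $\|v-\theta_j\|\le s_j$. The optimality condition then gives, for every $\theta'\in\Theta$,
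$$F(\theta';X)\ge F(v;X)-\tfrac{2M}{s_j}\langle v-\theta_j,\theta'-v\rangle\ge F(v;X)-2M\|\theta'-v\|.$$
So $v\in S_{2M}(X)$ and $\|v-\theta^\star\|\le\hat\Delta$. Hence $\|\theta_{j+1}-\theta^\star\|\le\hat\Delta+s_j/4\le s_{j+1}$. By induction, $\|\theta_J-\theta^\star\|\le4\hat\Delta\le32(\Delta+r)$. ∎

**Proof of Proposition 3.2.** Run projected stochastic gradient descent for $T$ steps on the intersection of $\Theta$ with a ball of radius $s$ containing $\theta^\star$, sampling records uniformly with replacement. The averaged iterate has excess error $O(ns\sqrt{\log(1/\beta)/T})$ with probability $1-\beta$ [NJLS09]. For $\beta=1/(100L)$ and a suitable $T=O((n/k)^2\log(2L))$, this is at most $ks/4$.

By sharpness, the iterate is then within $\Delta+s/4$ of $\theta^\star$, which is at most $s/2$ when $s\ge4\Delta$. So at most $L$ rounds, using at most $m=LT$ samples, reach $\mathcal B_d(\theta^\star,4\Delta)$ with probability at least $0.99$.

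Let $\nu_X$ be the law of this non-private output. For any neighbors, these laws have total variation distance at most $\eta=m/n$. Define
$$w_X(\theta)=\max\{0,\ \nu_X(\mathcal B_d(\theta,8\Delta))-2/3\},\qquad W_X=\int w_X\,d\nu_X,\qquad \bar\theta_X=\frac1{W_X}\int\theta\,w_X(\theta)\,d\nu_X(\theta).$$

The measures $w_X\nu_X$ and $w_{X'}\nu_{X'}$ have $L_1$ distance at most $2\eta$. Any two points with positive weight under either dataset are within $16\Delta$, since their balls intersect when $\eta<1/3$. Thus $W_X$ has sensitivity at most $2\eta$, and $\|\bar\theta_X-\bar\theta_{X'}\|=O(\eta\Delta)$ whenever $W_X,W_{X'}\ge0.1$.

The algorithm fails if $W_X=0$ or $W_X+\mathrm{Lap}(4\eta/\varepsilon)<0.2$. Otherwise it releases $\bar\theta_X$ with Gaussian noise of standard deviation $O(\eta\Delta\sqrt{\log(1/\delta)}/\varepsilon)$. If both neighbors have $W\ge0.1$, privacy follows by composition. If not, both fail except with probability at most $\delta$, because $\eta\le\varepsilon/(C\log(1/\delta))$.

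On a sharp dataset, $W_X\ge0.99(0.99-2/3)>0.3$, so the test passes with probability at least $0.99$. Every point of positive weight is within $12\Delta$ of $\theta^\star$, and hence so is $\bar\theta_X$. Adding the norm of the noise gives the stated bound. ∎
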